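# Tight Bounds for Finding a Spanning Tree with Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a graph with $n$ vertices and $m$ edges, and must find a spanning tree of an unknown connected subgraph using noisy queries to single edges. Fotakis, Gergatsouli, Pipis, Stouras and Tzamos showed that $O(m\log m)$ queries suffice under 2-sided error, with a matching lower bound for some graphs with $m=O(n)$. For false negatives they gave no superlinear lower bound.

We determine the worst-case complexity for all $n$, all $m\ge 2n$ and every treewidth bound $k$. It is $\Theta(m\min\{k,\log n\}+n\log n)$ under 2-sided error, $\Theta(m\min\{k,\log n\})$ under false negatives, and $\Theta(m+n\log n)$ under false positives.

We also prove results for each individual graph. Up to constant factors, the 2-sided complexity is the sum of the two 1-sided complexities, and the false-positive complexity has an explicit formula. Every simple graph needs $\Omega(m\log(m/n))$ queries under false negatives or 2-sided error. On dense simple graphs our upper and lower bounds differ by a factor of $1/\ln2+o(1)$.

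## 1 Introduction

Suppose that some links of a known network have failed, and that the only test for a link is unreliable. Repeating every test many times will reveal a working spanning tree. How much of this repetition is necessary?

Fotakis et al. [FGP+23] formalized this question. The known network is called the *moldgraph*, an adversary chooses which of its edges are *realized*, and errors may be 2-sided, false negatives (FN) only, or false positives (FP) only. Their main theorem gives an $O(m\log m)$ algorithm for 2-sided error, and one family of sparse moldgraphs on which it is optimal. It does not say what happens at other densities, or which moldgraphs are hard.

**We determine how the worst-case cost depends on size, density and treewidth in all three regimes.**

### 1.1 Our Contribution

The table concerns moldgraphs with $n$ vertices, $m\ge2n$ edges and treewidth at most $k$. Parallel edges are allowed, as in [FGP+23]. Taking $k=n$ gives general moldgraphs.

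| Regime | Upper bound in [FGP+23] | Lower bound in [FGP+23] | This paper |
|---|---|---|---|
| 2-sided | $O(m\log m)$ | $\Omega(m\log m)$ for $m=O(n)$ | $\Theta(m\min\{k,\log n\}+n\log n)$ |
| FN | $O(m\min\{k,\log n\})$ | $\Omega(n)$ | $\Theta(m\min\{k,\log n\})$ |
| FP | $O(m\log m)$ | $\Omega(m\log m)$ for $m=O(n)$ | $\Theta(m+n\log n)$ |

Our main result, Theorem 4.1, contains the first row and goes further in two ways.

First, on *every* moldgraph the 2-sided complexity is within a constant factor of the sum of the FN and FP complexities. The FP complexity is given by a maximum-weight spanning tree (Theorem 6.1). Together these results determine the 2-sided complexity of every planar moldgraph, and of every moldgraph in any fixed proper minor-closed family.

Second, we control the leading constant. Let $D$ be the divergence of one query. Testing each edge separately to error $1/n$ costs about $m\ln n/D$ queries. Our algorithm has leading term $m\log_2 n/(2D)\approx0.72\,m\ln n/D$. At vanishing error, *every* simple moldgraph needs about $m\ln(m/n)/(2D)$ queries.

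For false negatives we close the gap between $m$ and $m\log n$, and show that linear dependence on treewidth is necessary (Theorem 5.1). We also show that the $O(km)$ bound stated in [FGP+23] for graphs of degeneracy $k$ does not hold.

We do not obtain a formula for the FN complexity of an individual moldgraph, and the factor $1/\ln 2$ remains open.

### 1.2 Related Work

Noisy decision trees were studied by Feige, Raghavan, Peleg and Upfal [FRPU94]. Apart from [FGP+23], the closest work is by Gu, Li and Xu. In [GLX25] they use uniform spanning trees to show that deciding connectivity of a subgraph of $K_n$ takes $\Omega(n^2\log n)$ queries under 2-sided error. In [GLX26] they derive this from a general lower bound based on degrees in the sensitivity graph of a Boolean function. These connectivity bounds concern the complete moldgraph and 2-sided error, with an unspecified constant. We use the uniform spanning tree as a hard input too, but on arbitrary moldgraphs and with a different analysis.

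Several of our tools are borrowed. Testing an edge by a random walk is the classical sequential test, also used in [FGP+23, GLX25]. Lemma 2.2 is a standard change of measure; see [KCG16]. The first pass in Lemma 4.3 follows the sampling idea of Karger, Klein and Tarjan [KKT95]. Lemma 4.5 combines a degeneracy argument with the root-moving step of Aldous and Broder [Ald90, Bro89]. The colouring in Appendix B is Jaeger's argument [Jae79].

## 2 Preliminaries

A moldgraph $G=(V,E)$ is a connected loopless multigraph with $n\ge2$ vertices and $m$ edges. The realized edges form a connected spanning subgraph $H$. A query names an edge and returns Yes or No, independently of all other answers. Fix $p\in(0,1/2)$.

- **2-sided (2S):** every answer is wrong with probability $p$.
- **FN:** answers on realized edges are wrong with probability $p$, and the others are correct.
- **FP:** answers on non-realized edges are wrong with probability $p$, and the others are correct.

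Consider randomized algorithms that, for every $H$, output a spanning tree of $H$ with probability at least $1-\delta$. Let $Q_\delta(G)$ be the infimum of their worst-case expected number of queries, and let $Q=Q_{1/3}$. A superscript indicates the regime. Hidden constants depend only on $p$ unless stated otherwise. Put
$$D_1=\ln\frac1p,\qquad D_2=(1-2p)\ln\frac{1-p}p .$$
We write $D$ for $D_2$ in the 2-sided regime and for $D_1$ otherwise.

### 2.1 Graph notation

Loops created by contraction are discarded. In a bridgeless graph, two edges are *in series* if they are equal or deleting both disconnects the graph. This is an equivalence relation, and its classes are the *series classes*. A connected spanning subgraph omits at most one edge of each class.

Let $\sigma_e$ be the size of the class of $e$, and define
$$\Lambda(G)=\max_{T}\sum_{e\in T}\ln\frac m{\sigma_e},$$
where $T$ ranges over spanning trees. Note that
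$$\Lambda(G)\le n\ln m\le n\ln n+m. \tag{1}$$

### 2.2 Three basic lemmas

**Lemma 2.1.** If $G'$ is a connected minor of $G$, then $Q_\delta(G')\le Q_\delta(G)$ in every regime. Contracting the bridges of $G$ does not change $Q_\delta$.

*Proof.* We can obtain $G'$ by contracting and deleting edges. Declare the contracted edges realized and the deleted edges non-realized, and simulate their answers. A realized spanning tree of $G$ then projects to a realized connected spanning subgraph of $G'$. Bridges are always realized, so they can be output without queries. ∎

Let $N_e$ be the number of queries to $e$. Subscripts on $\Pr$ and $\mathbb E$ indicate the realized edge set.

**Lemma 2.2.** Let $H$ and $H'$ differ only in the edge $e$. Suppose that the regime is 2S, or FN with $e\notin H$, or FP with $e\in H$. For every event $A$ determined by the output and every $L\ge1$,
$$D\,\mathbb E_H N_e\ \ge\ \Pr\nolimits_H[A]\ln L-L\Pr\nolimits_{H'}[A].$$

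*Proof.* We may assume that the algorithm makes finitely many queries in expectation under $H$. Let $Z$ be the likelihood ratio of the final transcript under $H$ against $H'$. In the stated cases $Z$ is finite, and Wald's identity gives $\mathbb E_H\ln Z=D\,\mathbb E_HN_e$. Also $\mathbb E_H[L^{\mathbf 1_A}/Z]\le1+L\Pr_{H'}[A]$. Take logarithms, and apply Jensen's inequality and $\ln(1+x)\le x$. ∎

**Lemma 2.3.** If $G$ is bridgeless, then $Q(G)\ge m/6$ in every regime.

*Proof.* Let $T$ be a spanning tree and $e$ any edge. Run the algorithm on $T$ and on $T\triangle\{e\}$, even if the latter is disconnected. Runs that never query $e$ have the same probability in both cases, so
$$\mathbb E_TN_e\ge\tfrac23-\Pr\nolimits_{T\triangle\{e\}}[\text{output }T].$$
Group the pairs $(T,e)$ by the set $T\triangle\{e\}$. The size $c$ of a group is the size of a cycle or a cut, so $c\ge2$. The trees within a group are distinct, so the right-hand sides sum to at least $2c/3-1\ge c/6$. Now average over $T$. ∎

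## 3 Warm-up: Searching with Continuous Effort

Our algorithms are easiest to describe in a continuous model. Each realized edge $e$ has an independent hidden threshold $\theta_e$, exponentially distributed with mean 1. Non-realized edges have $\theta_e=\infty$.

A *strategy* works in stages. In each stage it chooses rates $r_e\ge0$, and the effort $t_e$ spent on $e$ grows at rate $r_e$. The stage ends at a chosen time limit or when some $t_e$ reaches $\theta_e$, in which case $e$ is *discovered*. The strategy stops when the discovered edges connect $V$.

Let $W(G)$ be the infimum of the worst-case expected total effort. By memorylessness, the remaining thresholds of undiscovered realized edges are always independent exponentials of mean 1. The proof of Lemma 2.1 shows that $W$ does not increase under contraction.

**Lemma 3.1.**

(a) Every moldgraph has $W(G)\le\frac m2\log_2n+O(m)$.

(b) If every simple minor of $G$ with $j$ vertices has at most $\rho(j-1)$ edges, then $W(G)\le\rho m$. In particular, $W(G)\le km$ for treewidth $k$.

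Part (b) is the continuous form of [FGP+23, Lemma 5.3].

*Proof.* Call the components of the discovered edges *parts*. We spend effort only on edges that cross between parts, and each stage lasts until a discovery. Let $\Psi$ be a potential of the partition that drops by $\Delta_e$ if $e$ is discovered. Suppose that, when there are $j$ parts,
$$r_e\Delta_e\ge1\ \text{ for every crossing edge},\qquad \sum_e r_e\le C_j(j-1).$$
Let $R$ be the total rate of the realized crossing edges, of which there are at least $j-1$. The expected effort of the stage is at most $C_j(j-1)/R$, and the expected drop is at least $(j-1)/R$. Hence the expected effort is at most $C_j$ times the expected drop.

For (b), let $\Psi$ be the number of crossing edges and take $r_e=1/\Delta_e$. The rates sum to the number of adjacent pairs of parts, so $C_j=\rho$ works.

For (a), let $\operatorname{vol}(A)$ be the sum of the $G$-degrees in a part $A$, and set
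$$\Psi=\frac14\sum_A\operatorname{vol}(A)\log_2\frac{2m}{\operatorname{vol}(A)}.$$
An edge between parts of volumes $a$ and $b$ gets rate $1/a+1/b$. The rates sum to at most $j$, so we can take $C_j=j/(j-1)$. The binary entropy function satisfies $\eta(x)\ge4x(1-x)$, and therefore
$$\Delta_e=\frac{a+b}4\,\eta\Big(\frac a{a+b}\Big)\ge\frac{ab}{a+b}=\frac1{r_e}.$$
Let $\psi_j$ be the expected potential with $j$ parts. Then $\psi_1=0$ and $\psi_j\le\frac m2\log_2j$. Summation by parts gives
$$W\le\sum_{j=2}^n\frac j{j-1}(\psi_j-\psi_{j-1})=\psi_n+\frac{\psi_n}{n-1}+\sum_{j=2}^{n-1}\frac{\psi_j}{j(j-1)}\le\frac m2\log_2n+O(m).\qquad∎$$

We will use the following fact twice. Suppose $\Pr[Y\ge j]=\exp(-\lambda j)$ for $j=0,1,\dots$, with $Y$ integer-valued. Let $\xi$ be an independent exponential of mean 1, conditioned to lie in $[0,\lambda)$. Then $\lambda Y+\xi$ is exponential with mean 1.

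**Lemma 3.2.** $Q^{FN}_0(G)\le W(G)/D_1+m$, and $W(G)=O(Q^{FN}(G)+n)$.

*Proof.* To simulate a strategy, let $Y_e$ be the number of No answers on $e$ before the first Yes. Put $\theta_e=D_1Y_e+\xi_e$, with $\xi_e$ sampled privately. After $j$ No answers we know that $\theta_e\ge D_1j$, and we query again only when $t_e$ reaches this value. After a Yes we know $\theta_e$. Thus $N_e\le t_e/D_1+1$.

Conversely, effort $D_1$ on an undiscovered edge simulates an FN query, and queries to discovered edges can be simulated for free. Run an FN algorithm in this way. Then spend effort on each edge of its output until that edge is discovered, subject to a total budget of $2(n-1)$. By Markov's inequality, this attempt discovers a spanning tree with probability at least $\frac23\cdot\frac12$, whatever happened before. Repeat until an attempt succeeds. ∎

## 4 Two-sided error oracle

We now state the main result.

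**Theorem 4.1.**

(a) Let $n\ge2$, $m\ge2n$ and $k\ge1$. The maximum of $Q^{2S}(G)$ over moldgraphs with $n$ vertices, $m$ edges and treewidth at most $k$ is
$$\Theta\big(m\min\{k,\log n\}+n\log n\big).$$
The upper bound holds with error probability $1/m$.

(b) Every bridgeless moldgraph satisfies
$$Q^{2S}(G)=\Theta\big(Q^{FN}(G)+\Lambda(G)\big)=\Theta\big(Q^{FN}(G)+Q^{FP}(G)\big).$$

(c) Every moldgraph satisfies the first inequality below. Every simple moldgraph satisfies the second, for all $\delta\in(0,1)$.
$$Q^{2S}_{1/m}(G)\le\frac{m\log_2n}{2D_2}+O(m+n\log n),\qquad Q^{2S}_\delta(G)\ge(1-\delta)\frac{m\ln(m/n)}{2D_2}-O(m).$$

**Corollary 4.2.** Fix $\varepsilon>0$ and a proper minor-closed family $\mathcal F$. Every simple moldgraph with $m\ge n^{1+\varepsilon}$ has $Q^{2S}=\Theta(m\log n)$. Every bridgeless moldgraph whose underlying simple graph is in $\mathcal F$ has $Q^{2S}=\Theta(m+\Lambda)$. The constants may depend on $\varepsilon$ and $\mathcal F$.

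We prove the upper and lower bounds separately, and combine them in Section 4.3.

### 4.1 Upper Bound

A strategy relies on never discovering a non-realized edge. With 2-sided error this can happen, but we can make such an edge behave exactly like a realized one. The strategy then always sees a legal instance.

**Lemma 4.3.** For bridgeless $G$ and $\delta\in(0,1)$,
$$Q^{2S}_\delta(G)\le W(G)/D_2+O\big(m+\Lambda(G)+n\log(1/\delta)\big).$$

*Proof.* Put $\gamma=p/(1-p)$ and $\lambda=\ln(1/\gamma)$, so that $D_2=(1-2p)\lambda$. The infinite sequence of potential answers on $e$ defines a walk from 0, which steps up on Yes and down on No. Give $e$ the barrier
$$b_e=\Big\lceil\lambda^{-1}\ln\frac m{\delta\sigma_e}\Big\rceil\ge1 .$$
Let $H'$ be the set of edges whose walks ever reach their barriers. Almost surely $H'\supseteq H$, so $H'$ is connected. Non-realized edges lie in distinct series classes, and hence
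$$\Pr[H'\ne H]\le\sum_{e\notin H}\gamma^{b_e}\le\delta\sum_{e\notin H}\frac{\sigma_e}m\le\delta .$$
It therefore suffices to find a spanning tree of $H'$. Condition on $H'$. The walks remain independent.

*Simulating the effort model on $H'$.* A path that ends at its first visit to $b_e$ is exactly $\gamma^{b_e}$ times as likely for a non-realized edge as for a realized one. So for every $e\in H'$, the walk up to $b_e$ has the law of a walk that steps up with probability $1-p$.

Continue this walk beyond the hitting time with private randomness, and let $-Y_e$ be its overall minimum. Only the minimum of the continuation, a shifted geometric variable, needs to be sampled. We have $\Pr[Y_e\ge j]=\gamma^j$, so $\theta_e=\lambda Y_e+\xi_e$ is exponential with mean 1. Put $\theta_e=\infty$ for $e\notin H'$.

If the walk of $e$ has reached $-j$, we know that $\theta_e\ge\lambda j$. When the strategy wants to raise $t_e$ beyond $\lambda j$, we query $e$ until its walk reaches $-(j+1)$ or $b_e$. In the latter case we compute $\theta_e$ and never query $e$ again. This simulates any strategy exactly.

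*The strategy.* First scan the edges in order, maintaining a forest $F$. If an edge joins two components of $F$, call it *touched*, spend up to one unit of effort on it, and add it to $F$ if it is discovered. Then run a strategy for $G/F$ with expected effort at most $W(G)+1$. The total expected effort is at most $W(G)+m+1$. Untouched edges become loops in $G/F$, so they are never queried.

*Queries outside $H'$.* The walk of $e\notin H'$ is conditioned never to reach $b_e$. At position $x$ it steps up with probability
$$p\,\frac{1-\gamma^{b_e-x-1}}{1-\gamma^{b_e-x}}\le p .$$
It therefore reaches $-j$ in expected time at most $j/(1-2p)$. This walk is independent of the final effort $t_e$, and we follow it only down to $-(\lfloor t_e/\lambda\rfloor+1)$. These edges cost $W(G)/D_2+O(m)$ queries in expectation.

*Queries inside $H'$.* Whether an edge is touched is decided before its walk is examined. A touched edge $e\in H'$ thus costs at most $b_e/(1-2p)$ queries in expectation, and it joins $F$ with probability $1-\exp(-1)>1/2$. The total expected cost is at most
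$$\frac2{1-2p}\,\mathbb E\sum_{e\in F}b_e=O\big(\Lambda(G)+n+n\log(1/\delta)\big).\qquad∎$$

### 4.2 Lower Bound

For a spanning tree $T$ and an edge $e\notin T$, let $c(T,e)$ be the length of the cycle in $T+e$. With $T$ a uniformly random spanning tree, define
$$\Phi(G)=\mathbb E\sum_{e\notin T}\ln c(T,e).$$

**Lemma 4.4.** In the 2S and FN regimes, $D\,Q_\delta(G)\ge(1-\delta)\Phi(G)-m$.

*Proof.* Apply Lemma 2.2 with $H=T$, $H'=T+e$, $L=c(T,e)$ and the event that the output is $T$. This gives
$$D\,\mathbb E_TN_e\ge(1-\delta)\ln c(T,e)-c(T,e)\Pr\nolimits_{T+e}[\text{output }T].$$
A set $T+e$ with a cycle of length $c$ arises from exactly $c$ pairs, whose trees are distinct. Over these pairs the subtracted terms sum to at most $c$. They therefore average at most 1 over all pairs. Sum over $e$ and average over $T$. ∎

In a dense simple graph, most of these cycles are long.

**Lemma 4.5.** Let $G$ be simple, with $\tau$ spanning trees. For every integer $\ell\ge1$, at most $\ell^2n\tau$ pairs $(T,e)$ have $c(T,e)\le\ell$. Consequently, $\Phi(G)\ge\frac m2\ln\frac mn-O(m)$.

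*Proof.* Let $\mathcal U$ be the family of sets $T+e$ whose cycle has length at most $\ell$. For a spanning tree $T$ and a vertex $x$, an *option* of $(T,x)$ is an edge $e\notin T$ at $x$ with $T+e\in\mathcal U$.

While some $(T,x)$ has between 1 and $\ell$ options, delete the corresponding sets from $\mathcal U$. Each $(T,x)$ is used at most once, so at most $\ell n\tau$ sets are deleted. Each set accounts for at most $\ell$ pairs $(T,e)$. The first claim follows if $\mathcal U$ ends up empty.

Suppose that it does not. Then some $(T_0,x_0)$ has an option, and any pair with an option has more than $\ell$ of them. We construct an infinite sequence of such pairs.

Given $(T_i,x_i)$, orient $T_i$ towards $x_i$. Since $G$ is simple, there is an option $e=x_ix_{i+1}$ such that $x_{i+1}$ is none of the previous $\ell$ vertices $x_{i-\ell},\dots,x_{i-1}$. Let $f$ be the outgoing edge of $x_{i+1}$, and put $T_{i+1}=T_i+e-f$. Then $f$ is an option of $(T_{i+1},x_{i+1})$, so the construction continues. In this step $x_i$ gains an outgoing edge, $x_{i+1}$ loses one, and all other orientations stay the same.

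For $i\ge\ell$, the tree $T_i$ therefore contains the directed path $x_{i-\ell}\to\dots\to x_i$. Let $A_i$ be the set of vertices whose path to $x_i$ contains $x_{i-\ell}$. These vertices are at distance at least $\ell$ from $x_i$ in $T_i$, whereas $x_{i+1}$ is at distance at most $\ell-1$. So no vertex of $A_i$ changes its outgoing edge, and
$$A_{i+1}\supseteq A_i\cup\{x_{i-\ell+1}\}\supsetneq A_i .$$
This cannot continue forever, a contradiction.

For the second claim we may assume $m\ge2n$. Put $s=m-n+1$, and let $c$ be the cycle length of a uniformly random pair. The first claim gives $\Pr[c^2n/s\le y]\le y$ for all $y>0$, so $\mathbb E\ln(c^2n/s)\ge-1$. Hence
$$\Phi(G)\ge\frac s2\Big(\ln\frac sn-1\Big)\ge\frac m2\ln\frac mn-O(m).\qquad∎$$

### 4.3 Proof of the main theorem

We use Theorems 5.1 and 6.1, whose proofs do not depend on this subsection.

*Proof of Theorem 4.1.* An FN oracle can simulate the 2-sided oracle. Turn a No into a Yes with probability $p$, and keep a Yes with probability $(1-p-p^2)/(1-p)$. Exchanging Yes and No gives the same simulation from an FP oracle. Hence
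$$Q^{2S}(G)\ge\max\{Q^{FN}(G),Q^{FP}(G)\}. \tag{2}$$

The lower bound in (a) follows from (2) and Theorems 5.1 and 6.1. The lower bound in (c) follows from Lemmas 4.4 and 4.5. For the upper bounds in (a) and (c), contract the bridges, apply Lemma 4.3 with $\delta=1/m$, and use Lemma 3.1 and (1).

For (b), Lemmas 4.3, 3.2 and 2.3 give $Q^{2S}=O(Q^{FN}+\Lambda)$. Theorem 6.1 gives $\Lambda=O(Q^{FP})$, and (2) completes the chain. ∎

*Proof of Corollary 4.2.* The first statement follows from (c). Simple graphs in $\mathcal F$ have bounded average degree [Kos84], so Lemmas 3.1(b), 3.2 and 2.3 give $Q^{FN}=\Theta(m)$. Now apply (b). ∎

## 5 One-sided error oracle: False Negatives

For false negatives, the upper bounds of [FGP+23] in terms of $n$ and treewidth have the optimal order.

**Theorem 5.1.**

(a) Let $n\ge2$, $m\ge2n$ and $k\ge1$. The maximum of $Q^{FN}(G)$ over moldgraphs with $n$ vertices, $m$ edges and treewidth at most $k$ is $\Theta(m\min\{k,\log n\})$.

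(b) Every moldgraph satisfies the first inequality below, and every simple moldgraph satisfies the second.
$$Q^{FN}_0(G)\le\frac{m\log_2n}{2D_1}+O(m),\qquad Q_\delta^{FN}(G)\ge(1-\delta)\frac{m\ln(m/n)}{2D_1}-O(m).$$

A clique of treewidth $k$ gives only $\Omega(m\log k)$. To get $\Omega(km)$ from Lemma 4.4, we need a constant fraction of the edges to close cycles of length exponential in the treewidth.

### 5.1 A hard moldgraph of small treewidth

Let $h\ge4$ and $M\ge1$ be integers, and put $d=2^{15}(h+1)$. Take the complete 8-ary tree of height $h$, with its leaves at level 0. The graph $G_{h,M}$ is built as follows.

- Replace every node by a *bag* of $d$ vertices, labelled $1,\dots,d$.
- For a node at level $j<h$, join each vertex of its bag to each vertex of its parent's bag by $M4^j$ parallel edges.
- Join each vertex of the top bag to one new vertex $o$ by $Md4^h$ parallel edges.

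The treewidth is less than $2d$. Exactly $Md^28^h2^{-j}$ edges go upward from level $j$. So the graph has $Mm_h$ edges, where $m_h<2d^28^h$, and more than half of them meet a leaf bag. It has at most $m_h$ vertices.

**Lemma 5.2.** Let $e$ meet a leaf bag of $G_{h,M}$, and let $T$ be a uniform spanning tree. With probability at least $1/2$, we have $e\notin T$ and $c(T,e)\ge2^{h-3}$.

The proof is in Appendix A. The idea is that a random walk needs about $2^h$ steps to climb to $o$, and the bags are wide enough that it rarely revisits a vertex.

*Proof of Theorem 5.1.* The upper bounds follow from Lemmas 3.1 and 3.2. The lower bound in (b) follows from Lemmas 4.4 and 4.5.

For the lower bound in (a), put $\kappa=\min\{k,\log n\}$. Suppose first that $\kappa$ is below a sufficiently large absolute constant. Take a path on $n$ vertices, with edge multiplicities at least 2 that sum to $m$, and apply Lemma 2.3.

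Otherwise, take the largest $h$ with $2d\le k$ and $2d^28^h\le n$. Then $h=\Omega(\kappa)$. Put $M=\lfloor(m-n)/m_h\rfloor\ge1$, so that $m/4\le Mm_h\le m-n$. Lemma 5.2 gives $\Phi(G_{h,M})\ge\frac{\ln2}4(h-3)Mm_h$. By Lemma 4.4,
$$D_1Q^{FN}(G_{h,M})\ge Mm_h\Big(\frac{\ln2}6(h-3)-1\Big)=\Omega(m\kappa).$$
Add pendant vertices and then parallel edges to reach exactly $n$ vertices and $m$ edges. This preserves the treewidth and, by Lemma 2.1, the lower bound. ∎

### 5.2 Simple graphs and degeneracy

**Corollary 5.3.** For every $k\ge2$ there are arbitrarily large simple moldgraphs of treewidth at most $k$ with $Q^{FN}=\Omega(km)$. There are also arbitrarily large simple moldgraphs of degeneracy 2 with $Q^{FN}=\Omega(m\log m)$.

*Proof.* Subdividing every edge once doubles $m$ and produces a simple 2-degenerate graph. It keeps the treewidth at most $k$ when $k\ge2$, and it leaves the original graph as a minor. Apply this to the graphs of Theorem 5.1(a) and to complete graphs, and use Lemma 2.1. ∎

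Thus the degeneracy case of [FGP+23, Corollary 5.4.2] fails. Its proof treats bounded degeneracy as a minor-closed property, which it is not.

## 6 One-sided error oracle: False Positives

In this regime we determine the complexity of every moldgraph.

**Theorem 6.1.** Every bridgeless moldgraph has $Q^{FP}(G)=\Theta(m+\Lambda(G))$. For $n\ge2$ and $m\ge2n$, the maximum of $Q^{FP}$ over moldgraphs with $n$ vertices and $m$ edges is $\Theta(m+n\log n)$. This order is already attained at treewidth 1.

The lower bound rests on the following lemma, proved in Appendix B.

**Lemma 6.2.** For bridgeless $G$, we have $\Lambda(G)=O(Q^{FP}(G)+m)$.

*Proof of Theorem 6.1.* Scan the edges, maintaining a forest. If $e$ joins two components, query it until it returns either one No or $\lceil D_1^{-1}\ln(m/(\delta\sigma_e))\rceil$ Yes answers. In the latter case add it to the forest.

Some non-realized edge is added with probability at most $\sum_{e\notin H}\delta\sigma_e/m\le\delta$. If none is added, the final forest is a spanning tree of $H$. Each non-realized edge costs at most 2 queries in expectation. Every realized edge that is queried enters the forest. The expected cost is therefore $O(m+\Lambda+n\log(1/\delta))$. Lemmas 2.3 and 6.2 give the matching lower bound.

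The worst-case upper bound follows from (1) after contracting bridges. A path with edge multiplicities at least 2 has $\sigma_e\le2$ for all $e$. It thus has $\Lambda\ge(n-1)\ln(m/2)\ge(n-1)\ln n$, which gives the worst-case lower bound. ∎

## A Proofs from Section 5

*Proof of Lemma 5.2.* Write $e=uv$, with $u$ in the bag of a leaf $x$ and $v$ in the bag of its parent $x'$. By symmetry we may choose the labels of $u$ and $v$ independently and uniformly. Let $X$ and $X'$ be independent random walks from $u$ and $v$, stopped at $o$.

By Wilson's theorem [Wil96], a uniform spanning tree can be sampled as follows. First add the loop-erasure of $X$. Then add the loop-erasure of $X'$, stopped when it meets that path. Continue in the same way from the remaining vertices.

If $X$ and $X'$ meet only at $o$, the tree path from $u$ to $v$ passes through $o$. Then $e\notin T$, and the cycle of $e$ contains the loop-erasure of $X$. We show that, with probability at least $1/2$, the walks meet only at $o$ and this loop-erasure is long.

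*The projected walk.* Each walk projects to a walk on the 8-ary tree, extended by $o$ at level $h+1$. In this tree, the edge above a level-$j$ node has conductance $4^j$. Given the projections, all labels are independent and uniform.

Let $g(y,z)$ be the expected number of visits to $z$ by the projected walk started at $y$. Suppose that $z$ has level $j$, and that the lowest common ancestor of $y$ and $z$ has level $J$. On a tree, $g(y,z)$ is the total conductance at $z$ times the resistance from that ancestor to $o$ [LP16, Chapter 2]. Therefore
$$g(y,z)\le3\cdot4^j\sum_{i=J}^h4^{-i}\le4\cdot4^{j-J}. \tag{3}$$
For fixed $y$, $J$ and $j$, there are at most $8^{J-j}$ such nodes $z$.

*The walks rarely meet.* By (3), every $y$ satisfies
$$\sum_zg(y,z)^2\le\sum_{J=0}^h\sum_{i\ge0}8^i\cdot16\cdot16^{-i}=32(h+1).$$
By Cauchy–Schwarz, the probability that $X$ and $X'$ share a vertex other than $o$ is at most
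$$\frac1d\sum_zg(x,z)g(x',z)\le\frac{32(h+1)}d=2^{-10}.$$

*The walk $X$ is long.* From each of the levels $1,\dots,h$, it moves up with probability $1/3$. So after each visit to level 0, it reaches $o$ before returning with probability $1/(2^{h+1}-1)\le2^{-h}$. With probability at least $3/4$, it takes more than $2^{h-2}$ steps.

*Few steps are erased.* The step from time $t$ to time $t+1$ can be erased only if $X_a=X_b$ for some $a\le t<b$. The expected number of erased steps is thus at most
$$\frac1d\sum_{y,z}g(x,y)\,g(y,z)\,g(z,y). \tag{4}$$
For $y$ at level $j$, inequality (3) gives
$$\sum_zg(y,z)g(z,y)\le\sum_{J\ge j}4\cdot4^{j-J}\sum_{i=0}^J8^i\cdot4\cdot4^{-i}\le64\cdot2^j .$$
It also gives
$$\sum_{y\text{ at level }j}g(x,y)\le\sum_{J=j}^h4\cdot2^{J-j}\le8\cdot2^{h-j}.$$
Hence (4) is at most $512(h+1)2^h/d=2^{h-6}$. By Markov's inequality, fewer than $2^{h-3}$ steps are erased with probability at least $7/8$.

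All three events hold with probability at least $1-2^{-10}-\frac14-\frac18>\frac12$. When they do, the loop-erasure of $X$ has at least $2^{h-3}$ edges. ∎

## B Proofs from Section 6

*Proof of Lemma 6.2.* Call $B\subseteq E$ *removable* if $G-B$ is connected. The removable sets are the independent sets of the cographic matroid, and the series classes are the parallel classes of this matroid.

*Colouring the classes.* Keep one representative of each class and contract all other edges, retaining any loops. The result is 3-edge-connected or a single vertex. A 6-edge-connected multigraph has three edge-disjoint spanning trees [NW61, Tut61]. Doubling every edge therefore shows that our graph has three spanning trees with no edge common to all three.

Colour each class by a tree that misses its representative. Any choice of at most one edge from each class of a single colour is then removable.

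*A general inequality.* Let $\mathcal B$ be a nonempty family of removable sets that is closed under taking subsets. Give its edges weights $z_f\ge1/m$, and draw $B\in\mathcal B$ with probability $\mu(B)$ proportional to $\prod_{f\in B}z_f$. Call $f\notin B$ *free* if $B+f\in\mathcal B$. We claim that
$$D_1Q^{FP}(G)\ge\frac23\,\mathbb E_B\min_T\sum_{f\in T\text{ free}}\ln(mz_f)-m, \tag{5}$$
where $T$ ranges over the spanning trees of $G$.

For each $B$ and each free $f$, apply Lemma 2.2 with $H=E\setminus B$, $H'=H-f$ and $L=mz_f$. Let the event be that the output is a spanning tree $T$ with $T\cap(B+f)=\{f\}$. Multiply by $\mu(B)$ and sum over $B$ and $f$.

Under $H$, the output is a spanning tree avoiding $B$ with probability at least $2/3$. So the positive terms contribute at least the first term of (5). Since $\mu(B)L=m\,\mu(B+f)$, the subtracted terms total
$$m\sum_{B'\in\mathcal B}\mu(B')\sum_{f\in B'}\Pr\nolimits_{E\setminus B'}\big[T\cap B'=\{f\}\big]\le m,$$
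because the events in the inner sum are disjoint. This proves (5).

*Classes with at least two edges.* Let $q$ be the number of such classes, and put
$$\Lambda_2=\sum_{S:\,|S|\ge2}|S|\ln\frac m{|S|}.$$
Choose a colour that carries at least a third of this sum. Let $\mathcal B$ consist of all choices of at most one edge from each such class of that colour, and take $z_f=1/\sigma_f$.

Each of these classes $S$ is disjoint from $B$ with probability $1/2$, and then all its edges are free. Every spanning tree contains at least $|S|/2$ of them. Thus (5) gives $D_1Q^{FP}\ge\Lambda_2/18-m$.

*Singleton classes.* Call an edge a *singleton* if it is alone in its class. Let $\nu$ be the minimum number of singletons in a spanning tree. If $\nu<6$, then $\nu\ln m\le6m$. Otherwise let $\mathcal B$ consist of all removable sets of singletons, and take $z_f=\nu/(6m)$.

Since $\mathcal B$ is closed under subsets, $\Pr[f\in B]\le z_f$, and so $\mathbb E|B|\le\nu/6$. A singleton that is not free lies in the matroid closure of $B$, which has rank $|B|$. This closure contains at most $|B|$ singletons of each colour. Every spanning tree therefore has at least $\nu-3|B|$ free edges, and (5) gives
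$$D_1Q^{FP}\ge\frac\nu3\ln\frac\nu6-m .$$
Also $\nu\ln m\le\nu\ln(\nu/6)+6m$. In both cases, then, $\nu\ln m=O(Q^{FP}+m)$.

*Combining the bounds.* A spanning tree omits at most one edge from each of the $q$ larger classes. The numbers of singletons in two spanning trees thus differ by at most $q$, so every spanning tree has at most $\nu+q$ of them. Moreover,
$$q\ln m=\sum_{S:\,|S|\ge2}\Big(\ln\frac m{|S|}+\ln|S|\Big)\le\Lambda_2+m .$$
We conclude that
$$\Lambda(G)\le\Lambda_2+(\nu+q)\ln m\le2\Lambda_2+m+\nu\ln m=O\big(Q^{FP}(G)+m\big).\qquad∎$$
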